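# Exhaustive Dimension Reduction with Auxiliary Information: How Many Variables and How Much Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of $E(Y|U)$ that use an auxiliary variable $Z$, observed only in training, presuppose that the dimension reduction directions can be found. Inverse moment methods may miss these directions, and when the dimension $p$ of $U$ is large, known polynomial-time methods may need a high power of $p$ observations. For normal covariates and an arbitrary link with $d$ indices, we determine how much auxiliary information removes these obstacles. One generic scalar $Z$ makes sliced average variance estimation exhaustive for every link. Methods of order $k\ge2$ that are linear in $Y$, such as principal Hessian directions, are exhaustive for every mean function with $q$ generic auxiliary variables if and only if $d\le q+\binom{q+k}{k}$. The proof extends the Gordan–Noether theorem on vanishing Hessians. If $Z$ has correlation of order $p^{-\gamma}$ with the indices and the link has generative leap $k^*\ge 2$, the sample size exponent $k^*/2$ becomes $\min\{k^*/2,\,1+2\gamma(k^*-2)\}$, with a polynomial-time upper bound and a statistical query lower bound. For all links with $k^*\ge3$, the critical correlation is therefore $p^{-1/4}$.

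## 1 Introduction

Let $Y$ be an outcome, $U$ a $p$-dimensional covariate, and $Z$ a $q$-dimensional variable, such as an interim outcome, that is recorded in the training sample only. Xie and Shao (2018) estimate $E(Y|U)$ under the condition that $Y$ depends on $(Z,U)$ through a low-dimensional index $V=C_z^TZ+C_u^TU$. They assume that sufficient dimension reduction supplies root-$n$ consistent estimators of the index matrices. From that starting point, using $Z$ to improve the estimated directions does not affect their convergence rate.

The starting point can fail. Sliced inverse regression (SIR; Li, 1991), sliced average variance estimation (SAVE; Cook and Weisberg, 1991) and principal Hessian directions (pHd; Li, 1992) are exhaustive, meaning that they find all directions, only under conditions on the link between $Y$ and $V$ (Li and Wang, 2007). The SAVE matrix can even be zero (Yuan et al., 2023). For large $p$ the obstacle is also computational. Damian et al. (2024, 2025) attach to each link an integer $k^*$, its generative leap, which can be arbitrarily large. They show that order $p^{\max(1,k^*/2)}$ observations suffice in polynomial time, and that low-degree polynomial methods cannot lower the exponent $k^*/2$.

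Chiaromonte et al. (2002) and Hung et al. (2016) brought $Z$ into inverse regression, but did not guarantee exhaustiveness for all links. The closest idea to ours is due to Cornacchia et al. (2025), who showed that a random shift of the covariate mean makes a Gaussian single-index model easy to learn. They left general Gaussian multi-index models open. Their shift changes the distribution of $(Y,U)$, whereas we hold that distribution fixed and observe additional variables. Side information on the coefficients themselves was considered by Montanari and Richard (2014) and Troiani et al. (2024).

We ask how many auxiliary variables, and how much correlation, make dimension reduction work for every link. For almost every value of $\mathrm{Cov}(V,Z)$, the largest number of indices for which exhaustiveness is guaranteed is as follows. No finite entry can be increased.

| Method, applied conditionally on $Z$ | Largest number of indices |
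|---|---|
| SIR | $q$ |
| least squares with pHd | $q+\binom{q+2}{2}$, that is, $4, 8, 13,\dots$ |
| moments linear in $Y$, up to order $k\ge2$ | $q+\binom{q+k}{k}$ |
| SAVE | unlimited, already for $q=1$ |

For the correlation, we obtain the sample size exponent at every polynomial strength of $Z$. The exponent $k^*/2$ of Damian et al. (2025) is beaten as soon as the correlation exceeds $p^{-1/4}$ by a power of $p$, even when $Z$ is independent of $U$.

The reason is geometric. Inverse moments are derivatives at the origin of a Gaussian smoothing of the link. Conditioning on $Z$ gives access to these derivatives along the whole column space of $\mathrm{Cov}(V,Z)$. A direction is missed exactly when the derivative in that direction vanishes to high order on this space. For $q=1$ and $k=2$, this is Hesse's problem on forms with vanishing Hessian determinant, solved by Gordan and Noether (1876). Gondim (2017) constructed forms with vanishing higher Hessians. We need the sharp bound for every $q$ and $k$, which to our knowledge is new.

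Section 2 describes the methods and gives three examples. Section 3 treats exhaustiveness and Section 4 treats sample size. Proofs are collected in the Appendix.

## 2 Methodology

Write $\mathcal S(A)$ for the column space of $A$, $\|A\|$ for its operator norm, and $\partial_a$ for the derivative in direction $a$. The *link* is the conditional distribution of $Y$ given $V$.

**Assumption 1.** The vector $(V,Z,U)$ is centered normal, with $V\sim N(0,I_d)$, $Z\sim N(0,I_q)$, $q\ge1$, and $\Sigma=\mathrm{Var}(U|Z)$ nonsingular. The covariance of $V$ with $(Z,U)$ has rank $d$, and $Y$ is independent of $(Z,U)$ given $V$.

Write $E(V|Z,U)=C_z^TZ+C_u^TU$. In Xie and Shao (2018), $V$ equals this conditional expectation. We also allow an unobserved normal term in $V$, so that $Z$ can vary while the law of $(Y,U)$ stays fixed. Put
$$R=\Sigma^{-1/2}\{U-E(U|Z)\},\qquad \Theta=\mathrm{Cov}(V,Z),\qquad \Gamma=\mathrm{Cov}(R,V)=\Sigma^{1/2}C_u .$$
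The target is $\mathcal S(\Gamma)$. This suffices for reducing dimension, because $E(Y|U)$ depends only on $C_u^TU$ and the linear regression $E(Z|U)$.

Let $\Phi$ be a class of functions with $E\phi(Y)^2<\infty$. The *method of order $k$* finds the space $\mathcal M_k$ spanned by
$$E\big[\phi(Y)\,w(Z)\,\{R\,\pi(R)-\nabla\pi(R)\}\big],$$
where $\phi\in\Phi$, $w$ is bounded, and $\pi$ is a polynomial of degree less than $k$. We use two classes.

- $\Phi_{\rm all}$ consists of all bounded Borel functions. Then $\mathcal M_1$ is spanned by the values of $E(R|Y,Z)$, and $\mathcal M_2$ adds the columns of $E(RR^T-I|Y,Z)$. These are the SIR and SAVE spaces with slicing on $(Y,Z)$.
- $\Phi_{\rm lin}$ consists of $\phi(y)=y$ alone. Then $\mathcal M_2$ combines least squares and pHd within levels of $Z$.

Let $g_\phi(v)=E\{\phi(Y)|V=v\}$. The next assumption says that no index is redundant.

**Assumption 2.** There is no $a\neq0$ along which every $g_\phi$, $\phi\in\Phi$, is almost everywhere constant.

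Define the entire functions
$$G_\phi(s)=E\{\phi(Y)\exp(s^TV-s^Ts/2)\}.$$
For real $s$ we have $G_\phi(s)=Eg_\phi(V+s)$. Gaussian smoothing is injective, so Assumption 2 says that no $a\ne0$ satisfies $\partial_aG_\phi\equiv0$ for all $\phi$.

A function *vanishes to order $k$* on a subspace $L$ if all its derivatives of orders $0,\dots,k-1$ are zero on $L$. Let
$$N_k(L)=\{a:\ \partial_aG_\phi\text{ vanishes to order }k\text{ on }L\text{ for every }\phi\in\Phi\}.$$

**Lemma 1.** *Under Assumption 1, a vector $b$ is orthogonal to $\mathcal M_k$ if and only if $\Gamma^Tb\in N_k(\mathcal S(\Theta))$.*

We call the method *exhaustive at $\Theta$* if $N_k(\mathcal S(\Theta))=\{0\}$. By Lemma 1 this implies $\mathcal M_k=\mathcal S(\Gamma)$, and the two are equivalent when $C_u$ has rank $d$. The property is unchanged by rescaling $\Theta$. In the examples, $Z$ is scalar and $\Theta=\theta$ is a vector.

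**Example 1.** Let $Y=\pm1$ with $E(Y|V)=\prod_{j=1}^d\tanh V_j$ and $d\ge3$. For $\phi(y)=y$, the Taylor series of $G_\phi$ starts with a nonzero multiple of $s_1\cdots s_d$. Without $Z$, every method of order less than $d$ finds nothing. The Hessian of $s_1\cdots s_d$ is nonsingular when all coordinates are nonzero. Hence SAVE and pHd are exhaustive whenever all $\theta_j\neq0$.

**Example 2.** Let $Y=|V|^2+\epsilon$ with independent noise $\epsilon$. Every $G_\phi$ is radial, so $N_1(L)\supseteq L^\perp$. SIR finds at most one direction, and with $q$ auxiliary variables it finds at most $q$.

**Example 3.** Let $d=5$ and $E(Y|V)=V_1(V_4^2-1)+V_2V_4V_5+V_3(V_5^2-1)$. For $\phi(y)=y$,
$$G_\phi(s)=s_1s_4^2+s_2s_4s_5+s_3s_5^2,$$
which is known as Perazzo's cubic. With $a=(\theta_5^2,-2\theta_4\theta_5,\theta_4^2,0,0)^T$, the derivative $\partial_aG_\phi=(\theta_5s_4-\theta_4s_5)^2$ vanishes to order two on $\mathcal S(\theta)$. If $\theta_4=\theta_5=0$, take $a=(1,0,0,0,0)^T$ instead. Thus least squares with pHd misses a direction for every $\theta$.

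## 3 Exhaustiveness

Links in this section satisfy Assumption 2 for the stated class. "Almost every" refers to Lebesgue measure, and the null set may depend on the link.

**Theorem 1.** *Let $\Phi=\Phi_{\rm all}$.*

*(i) For every $d$, every $q\ge1$ and every link, the method of order two is exhaustive at almost every $\Theta$.*

*(ii) If $d\le q$, the method of order one is exhaustive at every $\Theta$ of rank $d$. If $d>q$, there is a link for which it is exhaustive at no $\Theta$.*

The proof of (i) also covers $\Phi_{\rm lin}$ when the mean function is bounded or Lipschitz. For general mean functions the answer is different.

**Theorem 2.** *Let $\Phi=\Phi_{\rm lin}$, $q\ge1$ and $k\ge2$.*

*(i) If $d\le q+\binom{q+k}{k}$, then for every link the method of order $k$ is exhaustive at almost every $\Theta$.*

*(ii) If $d>q+\binom{q+k}{k}$, there is a polynomial mean function for which it is exhaustive at no $\Theta$.*

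Example 3 therefore has the fewest indices possible. A second auxiliary variable repairs it, and nine indices are then needed to defeat pHd. Transforming the response repairs it with no further variable, by Theorem 1.

## 4 Asymptotic Properties

We now let $p\to\infty$ and allow a scalar $Z$ to become weak. Throughout this section $\Phi=\Phi_{\rm all}$.

**Assumption 3.** $U\sim N(0,I_p)$ and $V=\sigma B^TU+(1-\sigma^2)^{1/2}\zeta$, where $B^TB=I_d$, $\zeta\sim N(0,I_d)$, and $(\zeta,Z)$ is independent of $U$. Moreover $\mathrm{Cov}(V,Z)=\rho\theta$, with $|\theta|=1$ and $\rho=\rho_0p^{-\gamma}$. The link, $\theta$, $\gamma\ge0$, $\sigma\in(0,1)$ and $\rho_0\in(0,(1-\sigma^2)^{1/2})$ are fixed.

Here $\mathcal S(B)$ is the central subspace for $Y$ given $U$. The law of $(Y,U)$ does not involve $\rho$, and the law of $(Z,U)$ does not involve $B$.

For a proper subspace $T$ of $\mathbb R^d$, let $k(T)$ be the least $k\ge1$ with $T^\perp\not\subseteq N_k(T)$. Put $k^*=\max_Tk(T)$. This is the generative leap of Damian et al. (2025), which is finite. They maximize $k(T)$ along one chain of subspaces ending at $\mathbb R^d$. The definitions agree because a proper subspace with larger $k(T)$ would, by induction, contain their whole chain. Replacing $V$ by $B^TU$ replaces $G_\phi(s)$ by $G_\phi(\sigma s)$ and leaves $k^*$ unchanged.

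Our estimator uses the weak variable to find some directions, and then uses those directions as strong auxiliary variables. It combines the sequential conditioning of Damian et al. (2025) with Fourier weights as in Zhu and Zeng (2006). Let $He_j$ be the monic Hermite polynomials and $U_\xi=U-\mathrm i\xi$. Define the $p\times(p+1)$ matrices
$$M_j(\omega,\xi)=\rho^{-j}E\big[He_j(Z)\,e^{\mathrm i\omega Y+\mathrm i\xi^TU}\,\big(U_\xi,\ U_\xi U_\xi^T-I\big)\big].$$
Split the $n$ observations into $d$ equal batches and set $\hat\Pi_0=0$. At step $l=1,\dots,d$, let $\hat M_j$ be the sample version from batch $l$, and form
$$\hat A_l=\hat\Pi_{l-1}+\sum_{j=0}^{k^*-2}E_{\omega,\xi}\big\{\hat M_j(\omega,\xi)\hat M_j(\omega,\xi)^*\big\},\tag{1}$$
where $\omega\sim N(0,1)$ and $\xi\sim N(0,\hat\Pi_{l-1})$ are independent. Let $\hat\Pi_l$ project onto the eigenvectors of $\hat A_l$ with eigenvalues above $1/\log p$.

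The matrix (1) is real and its Gaussian integrals have closed forms, so the procedure runs in polynomial time. It uses $d$, $k^*$ and $\rho$, but neither $\theta$ nor anything else about the link.

For the lower bound we use statistical queries (Feldman et al., 2017). An algorithm submits functions $h(Y,Z,U)\in[0,1]$. The oracle $\mathrm{VSTAT}(n)$ returns $\mu=Eh$ with an arbitrary error of at most $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, $k^*\ge2$ and $n=\lceil p^\alpha\rceil$ with $\alpha>0$. Let*
$$\alpha^*=\min\{k^*/2,\ 1+2\gamma(k^*-2)\}.$$

*(i) For almost every $\theta$, if $\alpha>1+2\gamma(k^*-2)$, then*
$$\|\hat\Pi_d-BB^T\|=O_P\big(\rho^{2-k^*}\sqrt{p\log p/n}\,\big).$$
*For such $\theta$ and every $\alpha>\alpha^*$, $BB^T$ can be estimated consistently in polynomial time.*

*(ii) For every $\theta$, if $\alpha<\alpha^*$, there is $\varepsilon>0$ with the following property. For any algorithm that makes at most $\exp(p^\varepsilon)$ queries to $\mathrm{VSTAT}(n)$ and returns a rank $d$ orthogonal projection $\hat\Pi$, there are matrices $B$ and valid oracles such that $\|\hat\Pi-BB^T\|\to1$ in probability.*

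For $k^*\ge3$, we have $\alpha^*<k^*/2$ exactly when $\gamma<1/4$. In Example 1, $k^*=d$. With six indices, the exponent is $3$ without $Z$, $2$ when $\rho$ is of order $p^{-1/8}$, and $1$ when $\rho$ is constant. The factor $\rho^{2-k^*}$ parallels the warm-start condition for tensor power iteration in Montanari and Richard (2014).

As in Damian et al. (2024), part (ii) concerns a restricted model of computation. It does not exclude all polynomial-time algorithms, and we do not claim that (1) can be run with $\mathrm{VSTAT}(n)$ for the same $n$. The constants in part (i) depend on the fixed quantities in Assumption 3.

## Appendix

### Proof of Lemma 1

Conditioning on $V$ gives
$$E\big[\phi(Y)e^{t^TZ-t^Tt/2}\,\pi_c(R)\big]=G_\phi(\Theta t+\Gamma^Tc),\qquad \pi_c(R)=e^{c^TR-c^Tc/2}.\tag{2}$$
Differentiating in $c$ along $b$, with $a=\Gamma^Tb$, yields
$$E\big[\phi(Y)e^{t^TZ-t^Tt/2}\,b^T\{R\pi_c(R)-\nabla\pi_c(R)\}\big]=\partial_aG_\phi(\Theta t+\Gamma^Tc).$$
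The $c$-derivatives of $\pi_c$ at $0$ of order less than $k$ span the polynomials of degree less than $k$. By uniqueness of Laplace transforms, $b\perp\mathcal M_k$ if and only if the right side vanishes to order $k$ on $\{c=0\}$ for every $\phi$. The linear map $(t,c)\mapsto\Theta t+\Gamma^Tc$ is onto and sends $\{c=0\}$ to $\mathcal S(\Theta)$, which gives the claim. ∎

The next lemma is used for all three theorems. Let $G$ be either an entire function that is real on $\mathbb R^d$, considered on $\mathbb R^d$, or a polynomial on $\mathbb C^d$. Put $H=\nabla^2G$. A point is *regular* if $H$ has maximal rank there. Regular points form a dense open set of full measure.

Part (i) is classical (Gordan and Noether, 1876; Hartman and Nirenberg, 1959). Part (ii) adapts the splitting tensor argument used for cylinder theorems in differential geometry.

**Lemma 2.** *Let $s$ be regular and $K=\ker H(s)$.*

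*(i) $\nabla G$ is constant on $s+K$, and $\ker H=K$ at every point of $s+K$.*

*(ii) In the real case, if $H$ is bounded, then $\partial_aG$ is constant for every $a\in K$.*

*(iii) In the real case, if a subspace $S$ contains the range of $H(s)$ and $\nabla G(S)\subseteq S$, then $\nabla G(\mathbb R^d)\subseteq S$.*

*Proof.* (i) By the constant rank theorem, $\nabla G$ maps a neighborhood of $s$ onto a manifold whose tangent space at $\nabla G(x)$ is the range of $H(x)$. By symmetry of $H$, the kernel of $H(x)$ is the annihilator of this space, so it is constant along each local fiber. It is also the tangent space of the fiber. The fiber through $s$ is therefore open in $s+K$, and analytic continuation makes $\nabla G$ constant on the complexification of $s+K$.

Extend $b\in K$ to a local analytic field $b(x)\in\ker H(x)$, with Jacobian $J$ at $s$. Differentiating $\nabla G(x+tb(x))=\nabla G(x)$ gives
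$$H(s+tb)(I+tJ)=H(s),\qquad t\in\mathbb C.\tag{3}$$
Thus $H(s+tb)$ has rank at least that of $H(s)$. Since it annihilates $K$, part (i) follows.

(ii) Use bars for compression to $K^\perp$. The matrices $H_t=H(s+tb)$ are symmetric and annihilate $K$, so (3) gives $\bar H_t(I+t\bar J)=\bar H_0$, with $\bar H_0$ invertible. Hence $I+t\bar J$ is invertible for every complex $t$, and $\bar J$ is nilpotent. Then $\bar H_t=\bar H_0\sum_j(-t\bar J)^j$ is a polynomial in $t$. It is bounded for real $t$, so it is constant.

We conclude that $\partial_bH(x)=0$ for all regular $x$ and $b\in\ker H(x)$. By symmetry of third derivatives, $\{\partial_vH(x)\}b(x)=0$ for every $v$. Differentiating $H(x)b(x)=0$ now gives $\partial_vb(x)\in\ker H(x)$. A smooth family of subspaces whose sections are closed under differentiation is locally constant. Therefore, for $a\in K$, $H(x)a=0$ near $s$, and hence everywhere.

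(iii) We have $S^\perp\subseteq K$. The orthogonal projection $s_1$ of $s$ on $S$ thus lies in $s+K$, and by (i) it is regular with kernel $K$. Since $S+K=\mathbb R^d$, the restriction of $\nabla G$ to $S$ has the same rank at $s_1$ as $\nabla G$. By the constant rank theorem, $\nabla G(S)$ contains the image of a full neighborhood of $s_1$. For $a\perp S$, the function $\partial_aG$ vanishes on this neighborhood, and hence everywhere. ∎

### Proof of Theorem 1

(i) By Assumption 2 and finite dimensionality, some finite collection $G_{\phi_1},\dots,G_{\phi_m}$ has no common direction of constancy. Each Hessian $E\{g_{\phi_i}(V+s)(VV^T-I)\}$ is bounded in $s$. The same is true for a Lipschitz $g_\phi$, as one sees by subtracting $g_\phi(s)$.

For almost every $\Theta$, its first column $s$ is regular for all these functions. Let $a\in N_2(\mathcal S(\Theta))$. Then $\nabla^2G_{\phi_i}(s)a=0$, so $\partial_aG_{\phi_i}$ is constant by Lemma 2(ii). This constant is zero because $\partial_aG_{\phi_i}(s)=0$. Hence $a=0$.

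(ii) Assumption 2 gives $N_1(\mathbb R^d)=\{0\}$, and Example 2 gives the converse. ∎

The next lemma is the algebraic content of Theorem 2. A *form* is a homogeneous polynomial. We use the Gordan–Noether theorem: a complex form in at most four variables whose Hessian determinant vanishes identically satisfies $\partial_aF=0$ for some $a\ne0$. The device of differentiating a moving kernel vector, used in Step 1, also appears in the proof of that theorem by Bricalli et al. (2022).

**Lemma 3.** *Let $1\le q<d$ and $k\ge2$. Let $F$ be a form on $\mathbb C^d$ with $\partial_aF\ne0$ for all $a\ne0$. Suppose that for every $q$-dimensional subspace $L$, some $\partial_aF$ with $a\neq0$ vanishes to order $k$ on $L$. Then*
$$d\ge q+1+\binom{q+k}{k}.$$

*Proof.* Here $N_j(L)$ and $H$ refer to $F$, and $N_0(L)=\mathbb C^d$. The bound increases with $k$, so take the largest $k$ for which the hypothesis holds. Suppose, to the contrary, that
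$$d\le q+\binom{q+k}{k}.\tag{4}$$
Call $L$ *good* if $N_{k+1}(L)=\{0\}$, $\dim N_k(L)$ is minimal, and $L$ contains a regular point. Each $N_j(L)$ is the kernel of a matrix depending polynomially on a basis of $L$. Good subspaces therefore form a dense Zariski open subset of the Grassmannian, on which $N_k(L)$ varies holomorphically.

*Step 1: moving the subspace.* Fix a good $L$ and coordinates $(x,y)\in\mathbb C^q\times\mathbb C^{d-q}$ with $L=\{y=0\}$. For $a\in N_j(L)$, let $[a]_j$ be the part of $\partial_aF$ of degree $j$ in $y$. The map $a\mapsto[a]_j$ has kernel $N_{j+1}(L)$.

Let $\mathcal P_0=\{[a]_k:a\in N_k(L)\}$, and let $\mathcal P_j$ be the span of the $y$-derivatives of order $j$ of its members. Let $\mathcal X_j$ be the space of forms of degree $j$ in $x$. A product of spaces means the span of the products. Put
$$e_j=\dim(\mathcal X_j\mathcal P_j)-\dim\mathcal X_j\ge0,\qquad 0\le j\le k.$$

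For $\lambda\in\mathcal X_1$ and $v\in\mathbb C^{d-q}$, let $L_t=\{(x,t\lambda(x)v)\}$. Extend $a\in N_k(L)$ to a holomorphic curve $a(t)\in N_k(L_t)$. The polynomial
$$h_t(x,y)=(\partial_{a(t)}F)(x,y+t\lambda(x)v)$$
has only terms of degree at least $k$ in $y$, and $\partial_{a(t)}F=\exp(-t\lambda\partial_v)h_t$. Differentiating $j\le k$ times at $t=0$ gives
$$a^{(j)}(0)\in N_{k-j}(L),\qquad [a^{(j)}(0)]_{k-j}=(-\lambda)^j\partial_v^j[a]_k.\tag{5}$$
These polynomials span $\mathcal X_j\mathcal P_j$, even if $\lambda$ is confined to a dense set. Let $W_L$ be the span of the vectors $a^{(j)}(0)$ so obtained. Since $\sum_{j\le k}\dim\mathcal X_j=\binom{q+k}{k}$,
$$d\ge\dim W_L\ge\binom{q+k}{k}+\sum_{j=0}^ke_j.\tag{6}$$
By (4), $\sum_je_j\le q$.

*Step 2: the space $\mathcal P_0$ is spanned by one polynomial $c(x)\ell(y)^k$, with $\ell$ linear.* We use two facts about nonzero finite-dimensional spaces of polynomials.

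- (a) $\dim(\mathcal A\mathcal B)\ge\dim\mathcal A+\dim\mathcal B-1$. This follows by comparing leading monomials.
- (b) If $\dim\mathcal A\ge2$, then $\dim(\mathcal X_1\mathcal A)\ge2q-1$. Indeed, for independent $f,g$, unique factorization gives $\dim(\mathcal X_1f\cap\mathcal X_1g)\le1$.

Suppose first that $\mathcal P_j$ has rank at least two over the field $\mathbb C(x)$ for every $1\le j\le k-1$. Then $e_j\ge\dim\mathcal X_j\ge q$ for these $j$. This forces $k=2$, $e_1=q$, $e_0=e_2=0$, equality in (4), and $W_L=\mathbb C^d$. By (a), $\dim\mathcal P_0=\dim\mathcal P_2=1$. So $\mathcal P_0$ is spanned by $[a]_2=c(x)Q(y)$ for a nonzero quadratic form $Q$.

If $q=1$, then $d=4$ and $\det H\equiv0$, contrary to the Gordan–Noether theorem.

If $q\ge2$, confine $\lambda$ to the dense set of linear forms that vanish at some regular $s\in L$ with $c(s)\ne0$. Such an $s$ lies in every $L_t$, so $a(t)$ and its derivatives lie in $\ker H(s)$. By Lemma 2(i), $\nabla F$ is constant on $s+\ker H(s)$. Hence $\nabla^2(\partial_aF)(s)=c(s)\nabla^2Q$ annihilates $\ker H(s)$. This gives $W_L\subseteq\ker\nabla^2Q\ne\mathbb C^d$, a contradiction.

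Therefore some $\mathcal P_j$ with $1\le j\le k-1$ has rank one over $\mathbb C(x)$. Working over this field, a nonzero member of $\mathcal P_{j-1}$ has proportional first $y$-derivatives, so it is a multiple of a power of a linear form $\ell$ in $y$. Then $\mathcal P_j$ consists of multiples of $\ell^{k-j}$, and $\mathcal P_{k-1}$ of multiples of $\ell$. It follows that $\mathcal P_0$ consists of multiples of $\ell^k$.

Write $\ell=\sum_i\ell_i(x)y_i$ with polynomial coefficients having no common factor, and let $\mathcal A$ be their span. By Gauss's lemma, $\mathcal P_0=\mathcal C\ell^k$ for a space $\mathcal C\subset\mathbb C[x]$. Thus $\mathcal P_j=\mathcal C\mathcal A^j\ell^{k-j}$ for all $j\le k$. By (a) and (b):

- if $\dim\mathcal C\ge2$, then $e_0\ge1$, $e_1\ge q-1$ and $e_2\ge1$;
- if $\dim\mathcal A\ge2$, then $e_1\ge q-1$ and $e_2\ge2$.

Both contradict $\sum_je_j\le q$, which completes Step 2. In particular, $N_k(L)$ is a line $\mathbb Ca_L$ for every good $L$.

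*Step 3: a factor vanishing on $L$.* Take any basis $s_1,\dots,s_q$ of a good $L$. Near $s_1$, consider the map into projective space
$$s\longmapsto N_k(\mathrm{span}(s,s_2,\dots,s_q)).$$
Its derivative at $s_1$ vanishes along $L$. Apply (5) with $j=1$ and $\lambda$ the first coordinate in this basis. By Step 2, the derivative along $(0,v)$ vanishes exactly when $\ell(v)=0$. The map thus has rank one at $s_1$, and the same argument applies at nearby points. Hence it is constant on a piece of hypersurface through $s_1$.

On this piece, $\partial_{a_L}F$ and its gradient vanish. So $s_1$ is a zero of an irreducible factor $r$ of $\partial_{a_L}F$ such that
$$H(s)a_L=0\quad\text{whenever } r(s)=0.\tag{7}$$
There are finitely many factors, and $s_1\in L\setminus\{0\}$ was arbitrary. One factor $r_L$ satisfying (7) therefore vanishes on all of $L$.

*Step 4: comparing the factors.* We claim that $\partial_br_L(s)=0$ for every regular $s$ and $b\in\ker H(s)$. If $\partial_{a_L}F(s)\ne0$, the polynomial $t\mapsto\partial_{a_L}F(s+tb)$ is a nonzero constant by Lemma 2(i). Its factor $r_L(s+tb)$ is then constant too. The claim extends to all regular $s$ by continuity.

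Let $L'$ also be good. The irreducible hypersurface $\{r_{L'}=0\}$ contains $L'$ and hence a regular point, so regular points are dense in it. By (7) and the claim,
$$r_{L'}\ \text{ divides }\ \partial_{a_{L'}}r_L.\tag{8}$$

Let $W$ be the span of all $a_{L'}$. It contains $W_L$, so $\dim W\ge\binom{q+k}{k}\ge d-q$. The good subspaces with $L+W=\mathbb C^d$ therefore form a dense open set $\mathcal O$. By continuity, the vectors $a_{L'}$ with $L'\in\mathcal O$ still span $W$.

Choose $L\in\mathcal O$ with $r_L$ of least degree. Then (8) forces $\partial_{a_{L'}}r_L=0$ for all $L'\in\mathcal O$. So $r_L$ is constant along $W$ and vanishes on $L+W=\mathbb C^d$, a contradiction. ∎

### Proof of Theorem 2

(i) The case $q\ge d$ is immediate, so let $q<d$. Expand $G_\phi$ into homogeneous terms. By Assumption 2, finitely many nonconstant terms have no common real direction of constancy. Their coefficients are real, so they have no common complex one either. Let $F$ be their product. A nonzero product of polynomials is constant along $a$ only if every factor is, so $\partial_aF\ne0$ for $a\ne0$.

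If $\partial_aG_\phi$ vanishes to order $k$ on a linear subspace, so does each of its homogeneous terms. By the product rule, so does $\partial_aF$. The matrices $\Theta\in\mathbb C^{d\times q}$ for which some $\partial_aF$, $a\neq0$, vanishes to order $k$ on $\mathcal S(\Theta)$ form an algebraic set. By Lemma 3 this set is proper, so its real points have measure zero.

(ii) Divide the coordinates of $s$ into $v\in\mathbb R^{q+1}$, one coordinate $w_\nu$ for each of the $\binom{q+k}{k}$ monomials $v^\nu$ of degree $k$, and any remaining coordinates $t_j$. Following Perazzo's construction, put
$$F(s)=\sum_{|\nu|=k}w_\nu v^\nu+\sum_jt_j^2.$$
Its partial derivatives are linearly independent. Replacing each power of a coordinate by the Hermite polynomial of the same degree gives a polynomial $g$ with $Eg(V+s)=F(s)$. Take $E(Y|V)=g(V)$.

For any $\Theta$, some nonzero real linear form $\ell(v)$ vanishes on $\mathcal S(\Theta)$. A suitable $a\neq0$ in the $w$-coordinates gives $\partial_aF=\ell(v)^k$, so $a\in N_k(\mathcal S(\Theta))$. ∎

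For the rest of the Appendix write $k=k^*$. The next lemma shows that the population version of (1) cannot stop early.

**Lemma 4.** *For almost every unit vector $\theta$, the following holds. Let $S$ be a subspace such that $\partial_\theta^j\partial_aG_\phi$ vanishes to order two on $S$ for all $a\perp S$, all $\phi$ and all $0\le j\le k-2$. Then $S=\mathbb R^d$.*

*Proof.* Let $T_0=\{0\}$ and $T_{l+1}=T_l+N_k(T_l)^\perp$. By the definition of $k^*$, this chain increases strictly until it reaches $\mathbb R^d$.

Consider the homogeneous Taylor terms of degrees $1,\dots,k$ of the functions $G_\phi$ at points of $T_l$. Their common directions of constancy form $N_k(T_l)$, and finitely many terms suffice to determine this space. Select such terms for each $l<d$. Almost every $\theta$ is regular for all selected terms.

Suppose that $T_l\subseteq S$. Let $F$ be a selected term, of degree $m$, of $G_\phi$ at $s\in T_l$. For $a\perp S$ and $x\in S$ we have $\partial_aG_\phi(s+x)=0$, so $\nabla F(S)\subseteq S$. If $m\ge2$, the symmetric matrix
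$$\nabla^2F(\theta)=\partial_\theta^{m-2}\nabla^2G_\phi(s)/(m-2)!$$
annihilates $S^\perp$, so its range lies in $S$. If $m=1$, the Hessian is zero. Lemma 2(iii) now gives $\partial_aF\equiv0$ for all $a\perp S$.

Thus $S^\perp\subseteq N_k(T_l)$ and $T_{l+1}\subseteq S$. Induction completes the proof. ∎

### Proof of Theorem 3

Constants $C$ and $c$ do not depend on $p$ or $B$.

(i) *The population recursion.* Write $G_\omega$ for $G_\phi$ with $\phi(y)=e^{\mathrm i\omega y}$. Differentiating (2) and evaluating at $t=0$, $c=\mathrm i\xi$ gives
$$M_j(\omega,\xi)=e^{-|\xi|^2/2}\big(\sigma B\,\partial_\theta^j\nabla G_\omega(s),\ \ \sigma^2B\,\partial_\theta^j\nabla^2G_\omega(s)\,B^T\big),\qquad s=\mathrm i\sigma B^T\xi.\tag{9}$$
This does not involve $\rho$. At imaginary $s$, derivatives of $G_\omega$ of order $m$ are bounded by $C_m(1+|s|)^me^{|s|^2/2}$. Since $\sigma<1$, $M_j$ is bounded and Lipschitz in $\xi$, uniformly in $\omega$ and $p$.

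Set $\Pi_0=0$. Define $A_l$ by (1) with $M_j$ and $\Pi_{l-1}$ in place of their estimates, and let $\Pi_l$ project onto its range. By (9) and induction, $A_l=BA_l^0B^T$, where the $d\times d$ matrix $A_l^0$ does not depend on $p$.

Let $S_l$ be the range of $A_l^0$, with $S_0=\{0\}$. By analyticity and uniqueness of Fourier transforms, $a\perp S_l$ if and only if $a\perp S_{l-1}$ and all $\partial_\theta^j\partial_aG_\phi$, $j\le k-2$, vanish to order two on $S_{l-1}$. By Lemma 4, $S_l=S_{l-1}$ only if $S_l=\mathbb R^d$. Hence $\Pi_d=BB^T$.

*Sampling error.* We use Theorem I of Tropp (2016). For independent centered complex $p\times(p+1)$ matrices $X_i$,
$$E\Big\|\sum_iX_i\Big\|^2\le Cv\log p+C(\log p)^2E\max_i\|X_i\|^2,$$
where $v=\max\{\|\sum_iEX_iX_i^*\|,\|\sum_iEX_i^*X_i\|\}$.

Let $X_i$ be the centered terms averaged in $\rho^j\hat M_j(\omega,\xi)$. Normal moment bounds give
$$v\le C(1+|\xi|^4)np,\qquad (E\|X_i\|^m)^{1/m}\le C_m(1+|\xi|^2)p\quad\text{for every }m.$$
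Thus $E\max_i\|X_i\|^2\le C_m(1+|\xi|^4)n^{2/m}p^2$. Because $\alpha>1$, this term is negligible for large $m$. With $\delta_n=\rho^{2-k}\sqrt{p\log p/n}$,
$$E\|\hat M_j(\omega,\xi)-M_j(\omega,\xi)\|^2\le C(1+|\xi|^4)\delta_n^2,\qquad j\le k-2.\tag{10}$$

Suppose that $\|\hat\Pi_{l-1}-\Pi_{l-1}\|=O_P(\delta_n)$. The two projections then have the same rank, at most $d$, with probability tending to one. Couple the integration variables as $\hat\xi=\hat\Pi_{l-1}g$ and $\xi=\Pi_{l-1}g$, with $g\sim N(0,I_p)$. On that event,
$$E_g|\hat\xi-\xi|^2\le2d\,\|\hat\Pi_{l-1}-\Pi_{l-1}\|^2.$$
Independence of the batches, (10), and the bounds on $M_j$ now give $\|\hat A_l-A_l\|=O_P(\delta_n)$.

The nonzero eigenvalues of $A_l$ are fixed, and $\delta_n\log p\to0$. The Weyl and Davis–Kahan inequalities give $\|\hat\Pi_l-\Pi_l\|=O_P(\delta_n)$. Induction proves the stated rate.

If instead $\alpha>k/2$, discard $Z$ and use the result of Damian et al. (2025) that a link with generative leap $k\ge2$ admits polynomial-time recovery of $\mathcal S(B)$ from order $p^{k/2}$ observations. This proves (i).

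(ii) *The null model.* Choose $T$ with $k(T)=k$, so that $T^\perp\subseteq N_{k-1}(T)$. After a rotation, $T$ is spanned by the first coordinates. Split $U=(U_0,U_1)$ with $\dim U_0=\dim T$. Take $B$ with $B^TU=(U_0,B_1^TU_1)$, where $B_1$ is uniformly distributed among matrices with orthonormal columns.

The law of $X=(Y,Z,U_0)$ does not depend on $B_1$. Let $P_0$ give $X$ this law and make $U_1$ independent standard normal. The squared canonical correlations between $B_1^TU_1$ and $(V,Z,U_0)$ are at most $\kappa=\sigma^2/(1-\rho_0^2)<1$. By data processing, the likelihood ratio $f_B=dP_B/dP_0$ satisfies $E_0f_B^2\le(1-\kappa)^{-d}$.

With $\mathbf h_j$ the normalized Hermite tensors,
$$f_B=1+\sum_{j\ge1}f_{B,j},\qquad f_{B,j}=\langle\chi_j(X),\mathbf h_j(B_1^TU_1)\rangle,\qquad \chi_j=E\{\mathbf h_j(B_1^TU_1)|X\}.$$
Put $\lambda_j^2=E|\chi_j|^2$, so that $\sum_j\lambda_j^2\le C$. We claim that
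$$\lambda_j^2\le C\rho^{2(k-j)},\qquad 1\le j<k.\tag{11}$$

This is immediate if $\gamma=0$, so suppose that $\rho\to0$. Let $\tilde E$ refer to the model in which $Z$ is independent of everything else. Put $\eta=\theta^T\zeta$ and $\tilde\rho=\rho(1-\sigma^2)^{-1/2}$. By Mehler's formula, the true law has density $D_0$ relative to this model, where
$$D_m=\sum_{i\ge m}\tilde\rho^{\,i}He_i(Z)He_i(\eta)/i!.$$
As in (2),
$$\tilde E\big[\phi(Y)e^{s^TB^TU-|s|^2/2}e^{t\eta-t^2/2}\big]=G_\phi\big(\sigma s+t(1-\sigma^2)^{1/2}\theta\big).$$
Differentiate $j\ge1$ times along $T^\perp$ and $i$ times in $t$, at $s\in T$ and $t=0$. The result is zero if $i+j<k$. Hence $\tilde E\{He_i(\eta)\mathbf h_j(B_1^TU_1)|X\}=0$ in that range, and
$$\chi_j=\tilde E(D_{k-j}\mathbf h_j|X)\big/\tilde E(D_0|X).$$
The Cauchy–Schwarz inequality and the independence of $U$ and $(Z,\eta)$ give
$$\lambda_j^2\le\tilde E\big(D_{k-j}^2|\mathbf h_j|^2/D_0\big)\le C\,(\tilde ED_{k-j}^4)^{1/2}(\tilde ED_0^{-2})^{1/2}.$$
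For small $\rho$, the Gaussian integral $\tilde ED_0^{-2}$ is bounded. The inequality $\|He_i\|_4\le3^{i/2}\sqrt{i!}$ gives $(\tilde ED_m^4)^{1/4}\le C\rho^m$. This proves (11).

*One query.* Choose $\varepsilon\in(0,1/2)$ with $k\varepsilon<\alpha^*-\alpha$, and put $u=p^{\varepsilon-1/2}$. By (11),
$$\lambda_1^2u^2+\sum_{j\ge2}\lambda_j^2u^j\le C\sum_{j=2}^k\rho^{2(k-j)}u^j\le Cp^{k\varepsilon-\alpha^*}=:\beta,$$
and $n\beta\to0$. Fix a query $h$, with mean $\mu_0$ and standard deviation $\tau$ under $P_0$. If $\tau=0$, its mean is $\mu_0$ for every $B$, so assume $\tau>0$.

The term $E_0(hf_{B,1})$ is a sum of inner products of the columns of $B_1$ with fixed vectors of length at most $\lambda_1\tau$. By concentration on the sphere, its absolute value is at most $\lambda_1u\tau\le\sqrt\beta\,\tau$, except with probability $C\exp(-cp^{2\varepsilon})$.

Let $f_B^+=\sum_{j\ge2}f_{B,j}$. For an independent copy $B'$,
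$$|E_0(f_B^+f_{B'}^+)|\le\sum_{j\ge2}\lambda_j^2\|B_1^TB_1'\|^j.$$
This is always at most $C$, and it is at most $\beta$ except with probability $C\exp(-cp^{2\varepsilon})$. Let $\mathcal E$ be the set of $B$ with $E_0(hf_B^+)>\sqrt{2\beta}\,\tau$. The Cauchy–Schwarz inequality gives
$$2\beta P(\mathcal E)^2\le E_0\Big(\int_{\mathcal E}f_B^+\,dP(B)\Big)^2\le\beta P(\mathcal E)^2+C\exp(-cp^{2\varepsilon}).$$
The opposite sign is treated in the same way. Thus, outside a set of $B$ of probability $C\exp(-cp^{2\varepsilon})$, the true mean $\mu$ satisfies, for large $p$,
$$(\mu-\mu_0)^2\le6\beta\tau^2\le\frac{\mu_0(1-\mu_0)}{2n}\le\frac{\mu(1-\mu)+|\mu-\mu_0|}{2n}.$$
It follows that $\mu_0$ is a valid answer of $\mathrm{VSTAT}(n)$.

*All queries.* Let the oracle return $\mu_0$ whenever this is valid, and $\mu$ otherwise. Fix the algorithm's random seed and consider its run when all answers are null means. The queries and output of this run do not depend on $B_1$. By a union bound over $\exp(p^\varepsilon)$ queries, the actual run coincides with it with probability tending to one.

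For a fixed rank $d$ projection $\hat\Pi$ and the last column $b$ of $B$, we have $E|\hat\Pi b|^2\le d/(p-d)$. Hence $\|\hat\Pi-BB^T\|\ge1-|\hat\Pi b|\to1$ in probability. Averaging over $B_1$ gives a deterministic sequence of matrices $B$ with the same property. ∎

## References

Bricalli, D., Favale, F. F., and Pirola, G. P. (2022). A theorem of Gordan and Noether via Gorenstein rings. arXiv:2201.07550.

Chiaromonte, F., Cook, R. D., and Li, B. (2002). Sufficient dimension reduction in regressions with categorical predictors. *Ann. Statist.*, 30, 475–497.

Cook, R. D. and Weisberg, S. (1991). Discussion of Li (1991). *J. Amer. Statist. Assoc.*, 86, 328–332.

Cornacchia, E., Mikulincer, D., and Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.

Damian, A., Lee, J. D., and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

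Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 64(2).

Gondim, R. (2017). On higher Hessians and the Lefschetz properties. *J. Algebra*, 489, 241–263.

Gordan, P. and Noether, M. (1876). Ueber die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet. *Math. Ann.*, 10, 547–568.

Hartman, P. and Nirenberg, L. (1959). On spherical image maps whose Jacobians do not change sign. *Amer. J. Math.*, 81, 901–920.

Hung, H., Liu, C.-Y., and Lu, H. H.-S. (2016). Sufficient dimension reduction with additional information. *Biostatistics*, 17, 405–421.

Li, B. and Wang, S. (2007). On directional regression for dimension reduction. *J. Amer. Statist. Assoc.*, 102, 997–1008.

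Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.*, 86, 316–327.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction. *J. Amer. Statist. Assoc.*, 87, 1025–1039.

Montanari, A. and Richard, E. (2014). A statistical model for tensor PCA. arXiv:1411.1076.

Troiani, E., Dandi, Y., Defilippis, L., Zdeborová, L., Loureiro, B., and Krzakala, F. (2024). Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*, 173–202.

Xie, B. and Shao, J. (2018). Nonparametric estimation of conditional expectation with auxiliary information and dimension reduction. arXiv:1805.03353.

Yuan, G., Xu, M., Kpotufe, S., and Hsu, D. (2023). Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469.

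Zhu, Y. and Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. *J. Amer. Statist. Assoc.*, 101, 1638–1651.
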